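# A SHARP CONSISTENCY THRESHOLD FOR THE VARIABLE BANDWIDTH KERNEL ESTIMATOR OF THE MODE

Claude

*Autonomous unpublished manuscript*

**Abstract:** *This paper determines how far the consistency theorem for the variable bandwidth mode estimator extends beyond uniformly continuous densities. The estimator uses a kernel pilot with bandwidth $g$ and a final bandwidth $h$. Both bandwidths are deterministic and satisfy the usual conditions, and the kernels are nonnegative, radially decreasing and mildly regular. For densities that are uniformly continuous above a given level, a sharp threshold for the height of the mode is found. Above it the estimator is strongly consistent, and below it the estimator fails for an infinitely differentiable density. For kernels with enough moments, consistency holds at every well separated mode at which the density is continuous if and only if $g/h\to\infty$. For the same kernels and $g/h\to0$, the threshold equals an explicit constant times the level if and only if the pilot kernel is positive definite. On the line, with normal kernels and proportional bandwidths, the estimator is inconsistent even for a truncated normal density. Finally, on the line, with smooth compactly supported kernels and $nh^5/\log n\to\infty$, the choice $g/h\to\infty$ rules out the rate $n^{-4/11}$ for an explicit class of densities, on which every slower rate remains attainable.*

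***Keywords**: Mode estimation, variable bandwidth, pilot estimator, consistency, lower bound, positive definite kernel.*

## 1. Introduction

The mode $\theta$ of a density $f$ on $\mathbb R^d$ is usually estimated by a point at which an estimate of $f$ is largest. Given a random sample $X_1,\dots,X_n$, Parzen (1962) used the estimate

$$\tilde f(x)=\frac1n\sum_{i=1}^nW_g(x-X_i),\qquad W_g(v)=g^{-d}W(v/g).\tag{1}$$

Parzen assumed that $f$ is uniformly continuous, but much less is needed. Following Chernoff (1964), Romano (1988) showed for $d=1$ that the maximizer of (1) is strongly consistent if $f$ is continuous near $\theta$, the mode is well separated, $g\to0$ and $ng/\log n\to\infty$.

Breiman, Meisel and Purcell (1977) and Abramson (1982) gave each observation its own bandwidth. Abramson's square root law can reduce the bias to order $h^4$ with a nonnegative kernel. Terrell and Scott (1992) and Hall, Hu and Marron (1995) showed that the tails of $f$ may prevent this reduction. For versions that limit the influence of the tails, such as that of McKay (1993), optimal uniform rates were obtained by Giné and Sang (2010, 2013), and a central limit theorem by Nakarmi and Sang (2018). These results concern smooth densities. Salha (2009) applied variable bandwidths to the mode and studied consistency and asymptotic normality for smooth, uniformly continuous $f$, with $f$ in place of the pilot in the proofs.

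It is shown here that Salha's consistency theorem cannot in general be extended to Romano's class. Where $f$ changes abruptly, narrow kernels from the high side overlap wide kernels from the low side. The estimate can then exceed the local height of $f$ by a fixed factor and overtake the true peak. The factor is identified for the estimator as it is actually computed, with its pilot. It depends on the ratio of the two bandwidths and, even when that ratio tends to zero, on the pilot kernel. To our knowledge, these questions have not been treated before.

Section 2 defines the estimator and the overshoot factor, and Section 3 lists the conditions. The results are proved in Section 4. Examples are given in Section 5, and conclusions in Section 6.

## 2. The estimator and its overshoot factor

Let $0<\alpha\le1$, and let the pilot be (1). The variable bandwidth estimator is

$$f_n(x)=\frac1n\sum_{i=1}^nK_{\lambda_ih}(x-X_i),\qquad\lambda_i=\tilde f(X_i)^{-\alpha},$$

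and $\theta_n$ is any measurable maximizer of $f_n$. The square root law is the case $\alpha=1/2$.

For a finite measure $\mu$, or a bounded nonnegative function regarded as a measure, define

$$T_{h,g}\mu(x)=\int K_{hp(u)^{-\alpha}}(x-u)\,\mu(du),\qquad p=W_g*\mu.\tag{2}$$

Then $f_n=T_{h,g}P_n$, where $P_n$ is the empirical measure. The *contribution* of a set of points $u$ means the integral (2) over that set. With $k(v,t)=t^{d\alpha}K(t^\alpha v)$, the integrand is $h^{-d}k((x-u)/h,p(u))$. Put

$$K^*(v)=\max_{0\le t\le1}t\,k(v,t),\qquad\Gamma=\int K^*,\qquad G(c)=\sup_{0\le q\le1}T_{1,c}\,q(0)\quad(c>0),$$

and set $G(0)=\Gamma$. The supremum is over measurable functions $q$. Thus $G$ is the largest possible overshoot, and $\Gamma$ is its value when $p$ is replaced by $q$. Translation and rescaling give

$$\sup_{0\le q\le m}T_{h,g}\,q(x)=m\,G(m^\alpha g/h).\tag{3}$$

The threshold of this paper is

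$$\gamma(m)=\limsup_{n\to\infty}m\,G(m^\alpha g/h)\quad(m>0),\qquad\gamma(0)=0.$$

## 3. Conditions

**Condition 1.** The density $f$ is continuous at $\theta$, and $\sup_{|x-\theta|\ge\delta}f(x)<f(\theta)$ for every $\delta>0$.

The class of such densities is denoted by $\mathcal F$. For $0\le m<M$, the subclass $\mathcal F(m,M)$ consists of those for which $f(\theta)=M$ and $\max(f,m)$ is uniformly continuous. Uniformly continuous densities correspond to $m=0$.

**Condition 2.** $K$ and $W$ are continuous radial probability densities, nonincreasing in $|v|$, and

(i) $K(v)\le C|v|^{-d-\eta}$ for some $0<\eta\le1$,

(ii) $W^{1/r}$ has a weak gradient in $L^r$ for some $r>d$.

**Condition 3.** The bandwidths are deterministic, $h\to0$, $g\to0$, $nh^d/\log n\to\infty$ and $ng^d/\log n\to\infty$.

**Condition 4.** $K$ and $W$ have finite moments of some even order $j>1/\alpha$.

Normal kernels satisfy Conditions 2 and 4, and so does the Epanechnikov kernel on the line. Conditions 2 and 3 are assumed throughout. Condition 4 is used only where it is stated. Below, $B(x,\rho)$ is a ball, $K(s)$ is the value of $K$ at $|v|=s$, and $C$ is a constant that may change from line to line.

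## 4. Main Results

The first subsection shows that $\gamma$ is the threshold for consistency, and the second evaluates it. The third treats asymptotic normality and the rate of convergence.

### 4.1 Consistency

Since $K$ is radially nonincreasing,

$$(\ell_1/\ell_2)^dK_{\ell_1}\le K_\ell\le(\ell_2/\ell_1)^dK_{\ell_2}\qquad(\ell_1\le\ell\le\ell_2).\tag{4}$$

Together with the monotonicity of (3) in $m$, this gives

$$b^{-1/\alpha}G(c)\le G(bc)\le b^dG(c)\qquad(b\ge1).\tag{5}$$

The function $K^*$ is continuous and radially nonincreasing. Condition 2(i) gives $K^*(v)\le C|v|^{-d-\eta}$, so $\Gamma<\infty$.

**Lemma 1.** Let $p=W_g*\mu$ and $\nu(du)=\mu(du)/p(u)$. For all $x$, all $h,g,t>0$ and all $\rho\ge g$:

(i) $\nu(B(x,\rho))\le C\rho^d$.

(ii) The contribution of $\{p\le t,\ |u-x|\ge\rho\}$ is at most $Ct(ht^{-\alpha}/\rho)^\eta$.

(iii) The contribution of $\{p\le t\}$ is at most $Ct+Ct^{1+d\alpha}(g/h)^d$.

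**Proof.** Choose $r_0\le1/2$ with $W(r_0)>0$, and partition $\mathbb R^d$ into cubes $Q$ of diameter $r_0g$. On $Q$ we have $p\ge W(r_0)g^{-d}\mu(Q)$. Hence $\mu\{p=0\}=0$ and $\nu(Q)\le C|Q|$, which gives (i).

Let $\ell=ht^{-\alpha}$. On $\{p\le t\}$, the definition of $K^*$ gives $p\,K_{hp^{-\alpha}}\le tK^*_\ell$. If $u,y\in Q$ and $|u-x|\ge\rho$, then $\rho/2\le|y-x|\le2|u-x|$. Summing over the cubes bounds the contribution in (ii) by

$$Ct\int_{|y-x|\ge\rho/2}K^*_\ell\big((x-y)/2\big)\,dy\le Ct\int_{|v|\ge\rho/(4\ell)}K^*\le Ct\min\{1,(\ell/\rho)^\eta\}.$$

For (iii), take $\rho=g$ and add the contribution of $B(x,g)$, which is at most $Ct\ell^{-d}g^d$ by (i). ∎

**Lemma 2.** Let $f$ be bounded, $b>1$ and $\varepsilon>0$. With probability 1, for all large $n$ and all $x$,

$$b^{-2d-1}\,T_{h/b,g}f(x)-\varepsilon\le f_n(x)\le b^{2d+1}\,T_{bh,g}f(x)+\varepsilon.$$

**Proof.** We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Suppose that a class of sets picks out at most $S$ subsets from any $2n$ points, and put $\xi=n^{-1}\log(4S/\delta)$. Then each of the inequalities

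$$P(A)-P_n(A)\le2\sqrt{\xi P(A)},\qquad P_n(A)-P(A)\le2\sqrt{\xi P_n(A)}$$

holds for all $A$ in the class with probability at least $1-\delta$.

Let $p=W_g*f$. Take the class consisting of all balls and all sets $\{u:p(u)>s,\ |x-u|^2p(u)^{2\alpha}<y\}$. The last inequality defines positivity sets of a linear space of functions of dimension at most $d+3$, so $S\le Cn^C$. Take $\delta=n^{-2}$. By the Borel–Cantelli lemma, almost surely for large $n$ and all $A$ in the class,

$$P_n(A)\le\sqrt b\,P(A)+C_b\frac{\log n}n,\qquad P(A)\le\sqrt b\,P_n(A)+C_b\frac{\log n}n.\tag{6}$$

Integration over the level sets of $W_g$ gives, everywhere,

$$\tilde f\le\sqrt b\,p+C\frac{\log n}{ng^d},\qquad p\le\sqrt b\,\tilde f+C\frac{\log n}{ng^d}.\tag{7}$$

Let $t_n=C'\log n/(ng^d)$ with $C'$ large. Then $1/b\le\tilde f/p\le b$ on $\{p>t_n\}$, and $\tilde f\le bt_n$ elsewhere. By Lemma 1(iii), the contribution of $\{p\le t_n\}$ to each of $f_n$, $T_{bh,g}f$ and $T_{h/b,g}f$ is at most

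$$Ct_n+Ct_n^{d\alpha}\frac{\log n}{nh^d}\to0.$$

For $h'\in\{bh,h/b\}$, let $H_{x,h'}(u)=1\{p(u)>t_n\}K_{h'p(u)^{-\alpha}}(x-u)$. By (4), the remaining part of $f_n(x)$ lies between $b^{-2d}\int H_{x,h/b}\,dP_n$ and $b^{2d}\int H_{x,bh}\,dP_n$. Write each of the two factors $p^{d\alpha}$ and $K$ in $H_{x,h'}$ as an integral of indicators of its level sets. This represents $H_{x,h'}$ as a mixture of indicators from our class, with total weight at most $Ch^{-d}$. By (6), $P_n$ may therefore be replaced by $P$, at the cost of a factor $\sqrt b$ and an error $C\log n/(nh^d)\to0$. ∎

Since $b>1$ is arbitrary, (7) also gives $\sup|\tilde f-W_g*f|\to0$ almost surely. Thus the maximizer of the pilot is strongly consistent for every $f\in\mathcal F$, and any inconsistency is created by the second stage.

**Lemma 3.** Fix $M,m,\delta>0$. The following hold uniformly over $x$ and over functions $q,\bar q$ with values in $[0,M]$.

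(i) If $g/h\le c_0$ and $q=\bar q$ on $B(x,Rh)$, then $|T_{h,g}q(x)-T_{h,g}\bar q(x)|\le\varepsilon(R)$, where $\varepsilon(R)\to0$ as $R\to\infty$.

(ii) If $m\le m_1\le q\le m_2\le M$ on $B(x,\delta)$, then

$$m_1(m_1/m_2)^{d\alpha}-o(1)\le T_{h,g}q(x)\le m_2(m_2/m_1)^{d\alpha}+o(1).$$

(iii) If $q\le m$ on $B(x,\delta)$, then $T_{h,g}q(x)\le mG(m^\alpha g/h)+o(1)$. If also $g/h\to\infty$, then $T_{h,g}q(x)\le m+o(1)$.

Only $h,g\to0$ is used from Condition 3.

**Proof.** (i) For $R_0\ge c_0$, the contribution of $|u-x|\ge R_0h$ is at most $CR_0^{-\eta}$ by Lemma 1(ii). On $B(x,R_0h)$, the functions $W_g*q$ and $W_g*\bar q$ differ by at most $M\int_{|v|>(R-R_0)/c_0}W$. The claim follows because $k$ is uniformly continuous on compact sets.

(ii) The contribution of $|u-x|\ge\delta/2$ is $o(1)$ by Lemma 1(ii). On $B(x,\delta/2)$ we have $m_1-o(1)\le p\le m_2+o(1)$. Now apply (4).

(iii) By passing to subsequences, assume that $g/h$ is bounded or tends to infinity. In the first case, apply (i) with $\bar q=q1_{B(x,\delta)}$, and then (3). In the second case it suffices to prove the last assertion, since $q\equiv1$ shows that $G\ge1$.

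Fix a small $\varepsilon>0$, and put

$$\tau=(h/g)^{d/(1+d\alpha)}\to0,\qquad t=\varepsilon\tau,\qquad t_0=\max(p(x),t),\qquad\rho=\varepsilon g\,t_0^{1/r}.$$

By Lemma 1(iii), the contribution of $\{p\le t\}$ is at most $C\varepsilon^{1+d\alpha}+o(1)$.

Minkowski's inequality and Condition 2(ii) give $|p(u)^{1/r}-p(x)^{1/r}|\le C|u-x|/g$. Hence $p(u)/t_0=1+O(\varepsilon)$ on $\{p>t,\ |u-x|\le\rho\}$. For large $n$ we have $\rho<\delta$, so by (4) this set contributes at most $m(1+O(\varepsilon))$.

On $\{p>t,\ |u-x|>\rho\}$, all bandwidths are at most $\ell=ht^{-\alpha}=\varepsilon^{-\alpha}g\tau^{1/d}$. By Condition 2(i), this set contributes at most

$$C(\ell/\rho)^\eta\le C_\varepsilon\tau^{\eta(1/d-1/r)}\to0.$$

Letting $\varepsilon\to0$ completes the proof. ∎

Taking $m=M=1$ in (iii) shows that $G(c)\to1$ as $c\to\infty$. With Lemma 1(iii), it follows that $G$ is bounded. By (5), $G$ is continuous on $(0,\infty)$ and $\gamma$ is continuous on $[0,\infty)$.

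**Lemma 4.** Let $f$ be bounded, $E\subset\mathbb R^d$ and $m\ge0$. Suppose that, for some $\delta_0>0$, $\max(f,m)$ is uniformly continuous on the $\delta_0$-neighbourhood of $E$. Then, with probability 1,

$$\limsup_n\,\sup_Ef_n\le\max\Big\{\sup_Ef,\ \gamma(m)\Big\}.$$

Also, under Condition 1, $\liminf_nf_n(\theta)\ge f(\theta)$ with probability 1.

**Proof.** Fix $m'>m$ and $0<\varepsilon<(m'-m)/4$. By uniform continuity there is a $\delta>0$ such that, for each $x\in E$, either $f\le m'$ on $B(x,\delta)$, or $f\ge m'/2$ and $|f-f(x)|\le\varepsilon$ on $B(x,\delta)$. Apply Lemma 3(iii) in the first case and Lemma 3(ii) in the second, with $bh$ in place of $h$. Use Lemma 2 and (5), and let $\varepsilon\to0$, $b\to1$ and $m'\to m$. The last assertion follows from the lower bounds in Lemmas 2 and 3(ii). ∎

**Theorem 1.** Let $0\le m<M$.

(i) If $\gamma(m)<M$, then $\theta_n\to\theta$ with probability 1 for every $f\in\mathcal F(m,M)$.

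(ii) If $\gamma(m)>M$, there are a $C^\infty$ density in $\mathcal F(m,M)$ and a deterministic subsequence along which $|\theta_n|\to\infty$ with probability 1.

(iii) If $m>0$, there is a single $C^\infty$ density in $\mathcal F(m,M)$, independent of $K$, $W$, $\alpha$ and the bandwidths, with the following property. Whenever $g/h\to c\in[0,\infty)$ and $mG(m^\alpha c)>M$, we have $|\theta_n|\to\infty$ with probability 1.

**Proof.** (i) Apply Lemma 4 to $E=\{|x-\theta|\ge\delta\}$ for each $\delta>0$.

Both counterexamples use the following construction. Let $\psi_1,\psi_2,\dots$ be smooth functions with values in $[0,m]$, supported in $B(0,1)$, with $\sum\int\psi_i\le1/2$. Translate $\psi_i$ to the centre $(3i,0,\dots,0)$. Add a smooth nonnegative function with compact support in $\{x_1<0\}$ and a unique maximum, of height $M$, dilated so that the total mass is 1. The sum $f$ is a $C^\infty$ density in $\mathcal F(m,M)$.

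Lemma 4, used at level 0, gives $\limsup_n\sup_Ef_n\le M$ for every compact $E$. It therefore suffices to make $\liminf\sup_xf_n(x)>M$ along the sequence in question.

(ii) Since $G(c)\to1$ at infinity and $\gamma(m)>m$, the value $\gamma(m)$ is approached along a subsequence on which $g/h$ is bounded. By (5), there are $b>1$ and $\varepsilon>0$ such that, along this subsequence,

$$b^{-2d-1}mG(m^\alpha bg/h)>M+4\varepsilon.$$

For each such $n$, choose a nearly extremal function in (3) for $T_{h/b,g}$ at $x=0$. By Lemma 3(i), it may be truncated to $B(0,Rh)$, with $R$ independent of $n$. By Fatou's lemma, it may then be mollified. This gives a smooth $\psi_{(n)}$ with values in $[0,m]$, supported in $B(0,2Rh)$, such that

$$b^{-2d-1}T_{h/b,g}\psi_{(n)}(0)>M+3\varepsilon.$$

Thin the subsequence until these functions meet the requirements of the construction. By Lemma 3(i), the other parts of $f$ change the value at the corresponding centre by $o(1)$. Lemma 2 now gives $\sup f_n>M+\varepsilon$ eventually along the subsequence.

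(iii) Choose smooth compactly supported functions $q_1,q_2,\dots$ with values in $[0,1]$, such that every measurable function with values in $[0,1]$ is an almost everywhere limit of a sequence of them. Let $r_l=e^{-\sqrt l}$. Use in the construction all the functions $mq_i(\cdot/r_l)$ with $l\ge l_i$, where the $l_i$ are sufficiently large. This is possible because $\sum r_l^d<\infty$.

Fix $i$ and $b>1$, and put $s_n=hm^{-\alpha}/b$ and $c'=bm^\alpha c$. Since $r_{l+1}/r_l\to1$, we can choose $l=l(n)$ with $r_l/s_n\to1$. Let $x_n$ be the corresponding centre. Then, pointwise in $u$,

$$f(x_n+s_nu)/m\to q_i(u),\qquad p(x_n+s_nu)/m\to W_{c'}*q_i(u),$$

where $W_0*q_i$ means $q_i$. By Fatou's lemma,

$$\liminf T_{h/b,g}f(x_n)\ge m\int q_i(u)\,k\big(u,W_{c'}*q_i(u)\big)\,du.$$

By Fatou's lemma again, the supremum of the right side over $i$ is $mG(c')$. When $c=0$, this is seen by approximating the function $q^*(u)$, defined as the largest $t\in[0,1]$ that maximizes $t\,k(u,t)$. Apply Lemma 2 and let $b\to1$. ∎

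### 4.2 The value of the threshold

The kernel $W$ is called positive definite if its Fourier transform $\hat W$ is nonnegative. The inequality used for part (ii) below is a weighted form of the bound of spread by magnitude for positive definite spaces (Willerton, 2015, Theorem 2). The energy minimization for part (iv) is that of maximum diversity theory (Leinster and Meckes, 2016). The moment argument for part (iii) is in the spirit of Godunov's (1959) barrier for monotone difference schemes.

**Theorem 2.**

(i) $\Gamma\ge1$, with equality if and only if $s^{d+1/\alpha}K(s)$ is nondecreasing in $s$.

(ii) $\liminf_{c\to0}G(c)\ge\Gamma$. If $W$ is positive definite, then $G(c)\to\Gamma$ as $c\to0$.

(iii) Under Condition 4, $G(c)>1$ for every $c\ge0$.

(iv) Under Condition 4, if $W$ is not positive definite, then $\liminf_{c\to0}G(c)>\Gamma$.

**Proof.** (i) The substitution $s=|v|t^\alpha$ gives

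$$K^*(v)=|v|^{-d-1/\alpha}\max_{s\le|v|}s^{d+1/\alpha}K(s).\tag{8}$$

Thus $K^*\ge K$, and the two continuous functions coincide exactly under the stated condition.

(ii) As $c\to0$, $W_c*q^*\to q^*$ almost everywhere, and Fatou's lemma gives the lower bound.

For the upper bound, let $0\le q\le1$, $p=W_c*q$, $\nu=(q/p)\,du$ and $c\le1\le\rho$. Choose a continuous compactly supported $\chi\ge0$ with $\chi^2\le K^*$ and with equality on $B(0,\rho)$. By Lemma 1(ii),

$$T_{1,c}q(0)\le I+C\rho^{-\eta},\qquad I=\int\chi^2\,d\nu.$$

Write $\langle\sigma,\sigma'\rangle=\iint W_c(u-u')\,\sigma(du)\,\sigma'(du')$, and identify $\chi$ with the measure $\chi\,du$. The arithmetic–geometric mean inequality and the symmetry of $W$ give

$$\langle\chi\nu,\chi\nu\rangle\le\iint W_c(u-u')\frac{\chi(u)^2}{p(u)^2}\,q(u)q(u')\,du\,du'=I.$$

Also $\langle\chi,\chi\rangle\le\int\chi^2\le\Gamma$. Since $W_c*\chi\to\chi$ uniformly, Lemma 1(i) gives $\langle\chi\nu,\chi\rangle=I+o(1)$, uniformly in $q$. Positive definiteness now yields

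$$0\le\langle\chi\nu-\chi,\ \chi\nu-\chi\rangle\le\Gamma-I+o(1).$$

Let $c\to0$ and then $\rho\to\infty$.

(iii) If $\Gamma=1$, then by (i) $K(s)$ is at least a positive multiple of $s^{-d-1/\alpha}$ for large $s$, contrary to Condition 4.

Suppose next that $G(c)=1$ for some $c>0$. Let $A=B(0,\varepsilon)$, $q=1-\varepsilon1_A$, $p=W_c*q$ and $\ell=p^{-\alpha}\ge1$. By (3),

$$0\le1-T_{1,c}q(x)=\int\big\{(1-q(u))K(x-u)-q(u)(K_{\ell(u)}-K)(x-u)\big\}\,du.$$

Multiply by $x_1^j$ and integrate. Fubini's theorem applies by Condition 4, because

$$|K_\ell-K|\le(\ell^dK_\ell-K)+(\ell^d-1)K_\ell,\qquad\ell-1\le C(1-p)=C\varepsilon\,W_c*1_A.$$

If $V$ is the first coordinate of a vector with density $K$, we obtain

$$\int q(u)\big\{E(u_1+\ell(u)V)^j-E(u_1+V)^j\big\}\,du\le\varepsilon\int_AE(u_1+V)^j\,du.$$

Only even powers of $V$ and $u_1$ survive in the binomial expansion. Hence the expression in braces is at least

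$$(p^{-\alpha j}-1)EV^j\ge\alpha j(1-p)EV^j.$$

Since $q\ge1-\varepsilon$ and $\int(1-p)=\varepsilon|A|$, it follows that $(1-\varepsilon)\alpha j\le1+o(1)$ as $\varepsilon\to0$. This contradicts $\alpha j>1$.

(iv) Choose $\omega$ with $\hat W(\omega)<0$, and let $Y$ have density $W$. Give the circle $\mathbb R/2\pi\mathbb Z$ its uniform probability measure, and let $w$ be the density of $\omega\cdot Y$ modulo $2\pi$. It is the periodization of a continuous symmetric unimodal density. Hence $w$ is even and continuous, and $w(0)>0$.

Let $\sigma$ minimize $\iint w(z-z')\,\sigma(dz)\,\sigma(dz')$ over probability measures on the circle, with minimum $\beta>0$. The density $1+\cos z$ gives the value $1+\hat W(\omega)/2$, so $\beta<1$. Mixing $\sigma$ with point masses shows that $w*\sigma\ge\beta$ everywhere. Therefore $w*\sigma=\beta$ on the support of $\sigma$.

By Condition 4, $s^{d+1/\alpha}K(s)$ attains its maximum at some $R>0$. For $|u|\ge R$, put $t(u)=(R/|u|)^{1/\alpha}$. By (8),

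$$t(u)\,k(u,s\,t(u))=K^*(u)\,\kappa(s),\qquad\kappa(s)=s^{d\alpha}K(Rs^\alpha)/K(R).$$

Since $\kappa(1)=1$, mollifying $\sigma$ gives a continuous probability density $a$ on the circle such that $\kappa((w*a)/\beta)\ge\sqrt\beta$ on the support of $a$. Choose a ball $A\subset\{|u|>R\}$ so far out that $t(u)\max a\le\beta$ on $A$. Define

$$q_c(u)=t(u)\,a(\omega\cdot u/c)/\beta\quad\text{on }A,\qquad q_c=q^*\quad\text{elsewhere}.$$

Then $0\le q_c\le1$. As $c\to0$, we have $W_c*q_c\to q^*$ almost everywhere outside $A$, while inside $A$

$$W_c*q_c(u)=t(u)\,(w*a)(\omega\cdot u/c)/\beta+o(1).$$

The integrand of $T_{1,c}q_c(0)$ on $A$ is therefore bounded and at least $\beta^{-1/2}a(\omega\cdot u/c)K^*(u)-o(1)$. The periodic factor converges weakly to 1. With Fatou's lemma outside $A$, this gives

$$\liminf_{c\to0}G(c)\ge\Gamma+(\beta^{-1/2}-1)\int_AK^*>\Gamma.\qquad∎$$

**Theorem 3.**

(i) Under Condition 4, $\theta_n$ is consistent for every $f\in\mathcal F$ if and only if $g/h\to\infty$.

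(ii) Let $g/h\to0$, and let $W$ be positive definite. Then $\gamma(m)=\Gamma m$, and $\theta_n$ is consistent for every $f\in\mathcal F$ if and only if $s^{d+1/\alpha}K(s)$ is nondecreasing.

(iii) Under Condition 4, if $g/h\to0$ and $W$ is not positive definite, then $\gamma(m)>\Gamma m$ for all $m>0$.

In (i) and (ii), consistency may be understood either almost surely or in probability.

**Proof.** The assertions about $\gamma$ follow from Theorem 2. Under the sufficient conditions in (i) and (ii), $\gamma(m)=m$ for all $m$. Apply Lemma 4 with $E=\{|x-\theta|\ge\delta\}$ and $m=\sup_{|x-\theta|\ge\delta/2}f(x)<f(\theta)$ to obtain strong consistency.

If these conditions fail, Theorem 2 and the continuity of $G$ give $\gamma(1)>1$. Then $\gamma(m)>1$ for some $m<1$, and Theorem 1(ii) applies with $M=1$. ∎

### 4.3 Asymptotic normality and a lower bound for the rate

On the line, a bias of order $h^4$ would give the mode estimator the rate $n^{-4/11}$ of a fourth order kernel (see Eddy, 1980). The next theorem shows that the bandwidths required by Theorem 3(i) just miss this rate.

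**Theorem 4.** Let $d=1$, let $K$ and $W$ be $C^\infty$ with compact support, and let $g/h\to\infty$ and $nh^5/\log n\to\infty$. Suppose that $f\in\mathcal F$ is bounded away from zero on a compact interval, vanishes outside it, and is $C^\infty$ near $\theta$. Suppose also that $f''<0$, $f'''\ne0$ and $ff^{(5)}\ne4f''f'''$ at $\theta$. Then

$$\theta_n-\theta=(1+o_P(1))\big\{B_n+(nh^3)^{-1/2}Z_n\big\},\qquad Z_n\xrightarrow{d}N\Big(0,\frac{f(\theta)^{1+3\alpha}\int K'^2}{f''(\theta)^2}\Big).$$

Here $B_n$ is deterministic, of exact order $h^2g^2$ if $\alpha=1/2$, and of exact order $h^2$ otherwise. Consequently, $n^{4/11}|\theta_n-\theta|\to\infty$ in probability. For $\alpha=1/2$, $h=n^{-1/11}$ and $g=\omega_nh$, with $\omega_n\to\infty$ arbitrarily slowly, the error is $O_P(\omega_n^2n^{-4/11})$.

**Proof.** By Theorem 3, $\theta_n\to\theta$. By (7), all the values $\tilde f(X_l)$ eventually lie in a fixed compact subinterval of $(0,\infty)$. Hence only observations within $Ch$ of $x$ affect $f_n(x)$. By (6), there are $O(nh)$ of them, uniformly in $x$.

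Write $k_i=\partial_v^ik$, $\tau_K=\int v^2K$ and $\tau_W=\int v^2W$. Let $\zeta$ be smooth near $x$, bounded away from zero and with bounded derivatives there. Taylor expansion in $h$ and integration by parts in $v$ give, for $i=1,2$ and $x$ near $\theta$,

$$h^{-i}\int k_i(v,\zeta(x-hv))f(x-hv)\,dv=f^{(i)}(x)+\tfrac12\tau_Kh^2(f\zeta^{-2\alpha})^{(i+2)}(x)+O(h^4).\tag{9}$$

This is the differentiated form of the usual bias expansion (Giné and Sang, 2013, Proposition 1).

*The second derivative.* Bernstein's inequality on a grid of polynomial size shows that $\tilde f^{(i)}\to f^{(i)}$ in probability, uniformly near $\theta$, for $i=0,1,2$. In

$$f_n''(x)=\frac1{nh^3}\sum_lk_2\big((x-X_l)/h,\tilde f(X_l)\big),$$

replace $\tilde f$ by its quadratic Taylor polynomial $\zeta$ at $x$. The error in $\tilde f(X_l)$ is $o_P(h^2)$, so $f_n''(x)$ changes by $o_P(1)$. With probability tending to 1, the coefficients of $\zeta$ lie in a fixed compact set, with constant term bounded away from zero. Apply Bernstein's inequality on a grid for $x$ and these coefficients. The resulting sum differs uniformly from the left side of (9) by $O_P((\log n/(nh^5))^{1/2})$. Hence $f_n''\to f''$ in probability, uniformly near $\theta$.

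*The first derivative.* Let $p=W_g*f$ and $D=\tilde f-p$. Then $D(\theta)=O_P((ng)^{-1/2})$, and

$$\sup_{|u-\theta|\le Ch}|D(u)-D(\theta)|\le\int_{|u-\theta|\le Ch}|D'|=O_P\big(h(ng^3)^{-1/2}\big).$$

Expanding $k_1$ in its second argument gives

$$f_n'(\theta)=A_n+D(\theta)\dot A_n+O_P\big((ngh)^{-1}+(ng^3)^{-1/2}\big),$$

where

$$A_n=\frac1{nh^2}\sum_lk_1\big((\theta-X_l)/h,p(X_l)\big),$$

and $\dot A_n$ is the same sum with $\partial_tk_1$ in place of $k_1$. Since $\partial_tk_1$ is odd in $v$, we have $E\dot A_n=O(1)$. Its variance is $O((nh^3)^{-1})$, so $\dot A_n=O_P(1)$. As $g/h\to\infty$, it follows that $f_n'(\theta)=A_n+o_P((nh^3)^{-1/2})$. By Liapounov's theorem,

$$(nh^3)^{1/2}(A_n-EA_n)\xrightarrow{d}N\Big(0,\ f(\theta)^{1+3\alpha}\int K'^2\Big).$$

By (9), $EA_n=\frac12\tau_Kh^2(fp^{-2\alpha})'''(\theta)+O(h^4)$. Near $\theta$, the expansion $p=f+\frac12\tau_Wg^2f''+O(g^4)$ may be differentiated termwise. Therefore, at $\theta$,

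$$(fp^{-2\alpha})'''=\begin{cases}(1-2\alpha)f^{-2\alpha}f'''+o(1),&\alpha\ne1/2,\\[2pt]-\frac12\tau_Wg^2(ff^{(5)}-4f''f''')/f^2+O(g^4),&\alpha=1/2.\end{cases}$$

Since $f_n'(\theta_n)=0$, the mean value theorem gives the stated expansion with $B_n=-EA_n/f''(\theta)$.

*The rate.* Put $s_n=(nh^3)^{-1/2}$. The limit law of $Z_n$ has no atoms. Considering subsequences on which $B_n/s_n$ has a finite or infinite limit shows that $|\theta_n-\theta|$ has exact order $s_n+|B_n|$ in probability. Finally,

$$s_n+h^2g^2\ge s_n^{8/11}(h^2g^2)^{3/11}=n^{-4/11}(g/h)^{6/11},$$

which proves the lower bound. The last assertion follows by substitution. ∎

The density proportional to $4-2x^2+x^3$ on $[-1,1]$ satisfies the assumptions. For $\alpha=1/2$, the limiting variance is the one stated by Salha (2009, Theorem 3).

## 5. Examples

Suppose that $s^{d+1/\alpha}K(s)$ increases up to $R$ and is nonincreasing afterwards. By (8),

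$$\Gamma=\int_{|v|\le R}K+\alpha\,|S^{d-1}|\,R^dK(R),$$

where $|S^{d-1}|$ is the area of the unit sphere. For $\alpha=1/2$, we have $R^2=d+2$ for the normal kernel and $R^2=(d+2)/(d+4)$ for the Epanechnikov kernel. Table 1 gives the resulting values.

**Table 1. The factor $\Gamma$ for the square root law**

| Kernel $K$ | $d=1$ | $d=2$ | $d=4$ | $d=10$ |
|---|---|---|---|---|
| Normal | 1.071 | 1.135 | 1.249 | 1.518 |
| Epanechnikov | 1.162 | 1.333 | 1.688 | 2.776 |

For example, take the square root law with $d=1$, normal kernels and $g/h\to0$. Consistency is guaranteed if the mode is more than $\Gamma\approx1.071$ times the level $m$, and it can fail if the ratio is smaller. With an Epanechnikov pilot, whose Fourier transform changes sign, the required ratio is strictly larger. In Theorem 3(ii), a Student kernel $K$ gives consistency on all of $\mathcal F$ exactly when it has at most $1/\alpha$ degrees of freedom. For the square root law, this forces infinite variance.

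The densities in Theorem 1 have infinitely many bumps. The next result shows that the failure also occurs for a symmetric log-concave density.

**Theorem 5.** Let $d=1$, let $K$ and $W$ be the standard normal density $\varphi$, and let $g/h\to c\in(0,\infty)$. Let $f$ be the $N(0,\sigma^2)$ density truncated to $[-1,1]$. If $\sigma$ is sufficiently large, depending on $c$ and $\alpha$, then $|\theta_n|\to1$ with probability 1, although $\theta=0$.

**Proof.** Let $\Phi$ be the normal distribution function. For $\kappa>0$, put $s(u)=\Phi(u/\kappa)^\alpha$, which lies in $[1/2,1)$ for $u\ge0$, and

$$S(y,\kappa)=\int_0^\infty s(u)\,\varphi\big((y-u)s(u)\big)\,du.$$

We first show that $S(y,\kappa)>1$ for large $y$. Write

$$\Delta(v,s)=s\varphi(vs)-\varphi(v)=\int_s^1(v^2z^2-1)\varphi(vz)\,dz,$$

so that

$$S(y,\kappa)-1=\int_0^\infty\Delta(y-u,s(u))\,du-(1-\Phi(y)).$$

For $1/2\le s\le1$, we have $\Delta\ge0$ when $|v|\ge2$, and $\Delta\ge-(1-s)$ for all $v$. Also $\Delta\ge\varphi(4)(1-s)$ when $3\le v\le4$.

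Thus the interval $|u-y|\le2$ contributes at least $-4(1-s(y-2))$, and $[y-4,y-3]$ contributes at least $\varphi(4)(1-s(y-3))$. The second quantity dominates for large $y$, because $(1-s(y-3))/(1-s(y-2))\to\infty$. The interval $[0,1]$ contributes at least $\frac12\varphi(ys(1))-\varphi(y-1)$. This exceeds $1-\Phi(y)$ for large $y$, since $s(1)<1$. All other contributions are nonnegative, which proves the claim.

Fix $y$ with $S(y,2^{-\alpha}c)>1$. Let $m=f(1)$ and $M=f(0)$, both of which tend to $1/2$ as $\sigma\to\infty$. By Fatou's lemma, $S$ is lower semicontinuous in $\kappa$. Hence $b^{-3}mS(y,bm^\alpha c)>M$ for large $\sigma$ and $b>1$ close to 1.

Put $x_n=-1+yhm^{-\alpha}/b$. Rescaling about $-1$ and using Fatou's lemma gives

$$\liminf T_{h/b,g}f(x_n)\ge mS(y,bm^\alpha c).$$

By Lemma 2, $\liminf f_n(x_n)>M$ almost surely. By Lemma 4 at level 0, $\limsup_n\sup_Ef_n\le M$ for $E=\{x:\big||x|-1\big|\ge\delta\}$ and every $\delta>0$. Therefore $|\theta_n|\to1$. ∎

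Clipping small pilot values does not repair this example. By (7), all the values $\tilde f(X_i)$ eventually exceed $m/3$. Any clipping that acts only below this level, as McKay's does when its constant is small, eventually leaves the estimator unchanged.

## 6. Conclusion

Under Conditions 2 and 3, the variable bandwidth mode estimator is consistent on $\mathcal F(m,M)$ when $M>\gamma(m)$, and it fails for some member of the class when $M<\gamma(m)$. For kernels satisfying Condition 4, it shares the consistency of Parzen's estimator on all of $\mathcal F$ exactly when the pilot bandwidth is of larger order than the final one. The bandwidths used by Giné and Sang (2010, 2013) to obtain optimal rates have $g/h\to0$, and so lie on the other side of this boundary. In the setting of Theorem 4, the price of the larger pilot bandwidth is the loss of the rate $n^{-4/11}$, by a factor that may diverge arbitrarily slowly. The boundary case $M=\gamma(m)$ in general, data-driven bandwidths, and a closed form for $G(c)$ with $c>0$ are not settled here.

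## References

[1]. Abramson, I. S. (1982). *On bandwidth variation in kernel estimates – a square root law.* The Annals of Statistics. 10. 1217-1223.

[2]. Boucheron, S., Bousquet, O. and Lugosi, G. (2005). *Theory of classification: a survey of some recent advances.* ESAIM: Probability and Statistics. 9. 323-375.

[3]. Breiman, L., Meisel, W. and Purcell, E. (1977). *Variable kernel estimates of multivariate densities.* Technometrics. 19. 135-144.

[4]. Chernoff, H. (1964). *Estimation of the mode.* Annals of the Institute of Statistical Mathematics. 16. 31-41.

[5]. Eddy, W. F. (1980). *Optimum kernel estimators of the mode.* The Annals of Statistics. 8. 870-882.

[6]. Giné, E. and Sang, H. (2010). *Uniform asymptotics for kernel density estimators with variable bandwidths.* Journal of Nonparametric Statistics. 22. 773-795.

[7]. Giné, E. and Sang, H. (2013). *On the estimation of smooth densities by strict probability densities at optimal rates in sup-norm.* IMS Collections. 9. 128-149.

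[8]. Godunov, S. K. (1959). *A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics.* Matematicheskii Sbornik. 47. 271-306.

[9]. Hall, P., Hu, T. C. and Marron, J. S. (1995). *Improved variable window kernel estimates of probability densities.* The Annals of Statistics. 23. 1-10.

[10]. Leinster, T. and Meckes, M. W. (2016). *Maximizing diversity in biology and beyond.* Entropy. 18. 88.

[11]. McKay, I. J. (1993). *A note on bias reduction in variable-kernel density estimates.* Canadian Journal of Statistics. 21. 367-375.

[12]. Nakarmi, J. and Sang, H. (2018). *Central limit theorem for the variable bandwidth kernel density estimators.* Journal of the Korean Statistical Society. 47. 201-215.

[13]. Parzen, E. (1962). *On estimation of a probability density function and mode.* The Annals of Mathematical Statistics. 33. 1065-1076.

[14]. Romano, J. P. (1988). *On weak convergence and optimality of kernel density estimates of the mode.* The Annals of Statistics. 16. 629-647.

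[15]. Salha, R. B. (2009). *Variable bandwidth kernel estimator of the mode.* Electronic Journal of Applied Statistical Analysis. 2. 11-21.

[16]. Terrell, G. R. and Scott, D. W. (1992). *Variable kernel density estimation.* The Annals of Statistics. 20. 1236-1265.

[17]. Willerton, S. (2015). *Spread: a measure of the size of metric spaces.* International Journal of Computational Geometry and Applications. 25. 207-225.
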